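# An approximate min–max theorem for perfect zero–one matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Padberg characterized perfect zero–one matrices by forbidden submatrices. We prove a quantitative form of his theorem. Let $A$ be an $m\times n$ zero–one matrix with row sums at most $r$. Let $t\ge1$ bound the number of pairwise orthogonal columns each of which shares a row with one fixed pair of other columns; any bound on the inner products of distinct columns will do. The least weight of a set of columns whose deletion makes $A$ perfect is at most $O(t^4r^4\log^3 n)$ times the largest value of a fractional packing of forbidden submatrices. Furthermore, whatever the row sums, if a set packing optimum is less than $1-\varepsilon$ times that of its linear relaxation, then $A$ has a forbidden submatrix with $O(t^4\varepsilon^{-9}\log^7(mn/\varepsilon))$ columns. Whether the dependence on $t$ can be removed is left open.

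## 1. Introduction

Let $A$ be an $m\times n$ matrix of zeros and ones, with $n\ge2$ and no zero column. We study the set packing problem

$$\max\{cx:\ Ax\le \mathbf 1,\ x\in\{0,1\}^n\}.$$

Write $P=\{x\ge0: Ax\le\mathbf 1\}$, and let $P_I$ be the convex hull of the integral points of $P$. The matrix is *perfect* if $P=P_I$. Padberg [17, Theorem 3.16] proved that this happens exactly when $A$ has no column submatrix of a certain form, which we call *forbidden*. The Strong Perfect Graph Theorem [4] later identified the minimal forbidden submatrices, and perfection can be tested in polynomial time [3].

These results do not say how far from perfect a matrix can be when its forbidden submatrices are all large, or admit only a small packing. We give such bounds in terms of two parameters. The first is the largest row sum $r$. For the second, say that a column *lies over* two other columns if some row has ones in all three. Let $t=t(A)$ be the least positive integer such that at most $t$ pairwise orthogonal columns lie over any one pair. Thus $t\le d$ if all column sums are at most $d$, and more generally if any two columns share at most $d$ rows, where $d\ge1$. Also $t\le2$ if the intersection graph of $A$ is claw-free.

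For nonnegative column weights $w$, let $\tau_w$ be the least weight of a set of columns whose deletion leaves a perfect matrix. Let $\nu_w^*$ be the largest value of a fractional packing of forbidden submatrices under the capacities $w$. For positive $w$, Padberg's theorem says that $\tau_w=0$ if and only if $\nu_w^*=0$. Our main result, Theorem 3.5, is

$$\nu_w^*\ \le\ \tau_w\ \le\ O(t^4r^4\log^3n)\,\nu_w^* .$$

From it we obtain Theorem 3.7, which does not involve $r$. To ensure $(1-\varepsilon)P\subseteq P_I$, it suffices to exclude the forbidden submatrices with $O(t^4\varepsilon^{-9}\log^7(mn/\varepsilon))$ columns. Examples show that a factor $\log n$ and a factor growing with $r$ are needed in the first result, and that a dependence on $m$ is needed in the second. Both results hold for every $A$, but they are informative only when $t$ is small compared with $n$.

The closest earlier work concerns $r=2$, where the forbidden submatrices are the chordless odd cycles of a graph. Győri, Kostochka and Łuczak [12] showed that graphs without short odd cycles are nearly bipartite; see also [13]. In that case the region growing method of [10] gives the better factor $O(\log n)$. Reed [18] showed that integral packings of odd cycles cannot replace fractional ones. We know of no earlier bound of this kind for $r\ge3$. The difficulty there is that triangles allow a long odd hole to lie in a graph of small diameter. For deletion to chordal graphs see [1, 15], for graph classes within boundedly many deletions of perfection see [14], and for the ratio between $P$ and $P_I$ for clique matrices see [11].

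In Section 2 we recall two theorems on perfect graphs and study odd holes of nearly minimum size. In Section 3 we show how to cut all such holes cheaply and derive the stated results. Logarithms are to base 2, and the constants in $O(\cdot)$ are absolute.

## 2. Perfect graphs and nearly shortest odd holes

A *clique* is any set of pairwise adjacent nodes. A *hole* is an induced cycle with at least four nodes, and an *antihole* is the complement of a hole. Two node sets are *anticomplete* if they are disjoint and no edge joins them. The *intersection graph* of $A$ has the columns as nodes, two being adjacent when they are not orthogonal.

**Theorem 2.1** [7, 9]. *A zero–one matrix without zero columns is perfect if and only if its intersection graph is perfect and every clique of that graph is contained in the support of a row.*

**Theorem 2.2** [4]. *A graph is perfect if and only if it has no odd hole and no odd antihole.*

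Let the nodes of a graph $G$ carry numbers $y_v\ge0$. The *size* of an edge $uv$ is $(y_u+y_v)/2$, and the size of a path or cycle is the sum over its edges. So a cycle $H$ has size $y(H)=\sum_{v\in H}y_v$. Distances always refer to size. The *length* $|Q|$ of a path or cycle is its number of edges, and parity always refers to length. All congruences are modulo 2.

For the rest of this section we assume the following, where $t$ and $r$ are positive integers and $p=42tr$.

(A1) All $y_v\le1/100$, every odd hole has size at least $\ell\ge10^4$, and $C$ is an odd hole of size at most $\ell+1$.

(A2) Cliques have at most $r$ nodes. No two adjacent nodes have $t+1$ pairwise nonadjacent common neighbours. Every induced subgraph with at most $p+1$ nodes is perfect.

We shall show that, after at most $p$ nodes are removed, many nodes of $C$ are at distance more than 1 from one another. The method of separating out major nodes and analysing the remaining shortcuts comes from [3, 5, 6, 20]. Here it must be adapted to holes that are only nearly shortest, and to arbitrary node sizes.

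An *arc* is a subpath of $C$. Two arcs are *far* if their distance along $C$ is at least 5. A node $z\notin C$ is *attached* if it has a neighbour in $C$. An attached node is *local* if its neighbours in $C$ lie in an arc of size at most 50, and the minimal such arc is its *window*. Otherwise it is *major*.

A *sector* of $z$ is an arc of length at least 2 whose ends, but no interior nodes, are adjacent to $z$. An attached node is *odd* if it has at least two neighbours in $C$ and all its sectors are even. Otherwise it is *even*.

A *gap* of two node sets, on $C$ or on a path, is a minimal subpath meeting both. A gap of two nodes is a gap of their neighbourhoods. A common neighbour is thus a gap of length 0.

A *bridge* is an induced path $F$ outside $C$ with $y(F)\le3$, whose ends are local nodes with far windows and whose interior nodes are unattached.

We shall use the following properties.

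(P1) *A hole $H$ is even if $y(H\setminus C)\le3$ and $H$ misses the interior of an arc of size at least 5.* Indeed, its size is at most $\ell+1+3-4.99<\ell$.

(P2) *Major nodes are odd. A local node is odd if and only if its window has odd length.* Apply (P1) to the hole formed by a node and one of its sectors. This shows that every sector is even, except possibly the one complementary to a window.

(P3) *A bridge $F$ has one odd end and one even end. If the nodes of $C$ are numbered so that one window ends at $b$ and the other next begins at $e$, then $|F|\equiv e-b$.* Each of the two arcs between the windows forms a hole with $F$, which is even by (P1). Hence the lengths of the two windows have odd sum.

(P4) *Let $J_1,J_2$ be far arcs of size at least 5. For $i=1,2$ let $F_i$ be a connected set with $y(F_i)\le3$. Suppose that $J_i$ contains every node of $C$ in or adjacent to $F_i$, and that both ends of $J_i$ have neighbours in $F_i$. Then $F_1$ and $F_2$ are not anticomplete.* Otherwise replace $J_1$, or $J_2$, or both, by induced paths through the corresponding $F_i$. Each replacement saves more than 1 in size, so the three resulting holes are even. But the sum of their lengths is congruent to $3|C|$.

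(P5) *Let $U,U'$ be nonempty finite sets of integers, each with even difference between its extremes. Suppose that both or neither are singletons, and let $e=\min U\le\min U'$. Then some gap of $U,U'$ begins at $e$, or at $e+2$ or later.* If the first gap begins at $e+1$, then neither set is a singleton. Both then contain integers at least $e+2$, and so there is a gap among those integers.

(P6) *If every stable subset of a node set $Z$ has at most $h\le42t$ nodes, then $|Z|\le hr$.* Any $hr+1$ nodes induce an $r$-colourable graph, by (A2).

Call two nonadjacent odd nodes *regular* if all their gaps on $C$ have the same parity. The next lemma uses the counting argument from the stable case of the Roussel–Rubio lemma [19]; see also [3].

**Lemma 2.3.** *Let $Z$ be a nonempty stable set of odd nodes, every two of which are regular. Then both ends of some edge of $C$ are adjacent to all of $Z$. In particular $|Z|\le t$.*

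**Proof.** Let $\Delta(z)$ be the set of edges of $C$ with both ends adjacent to $z$. Since the sectors of $z$ are even, $|\Delta(z)|$ is odd.

Suppose all gaps of two nodes $z,z'\in Z$ are odd. Then they have no common neighbour in $C$, and the number of their gaps is even. The cycle $C$ is made up of these gaps, some sectors, and the edges of $\Delta(z)$ and $\Delta(z')$. This makes $|C|$ even, a contradiction. So all gaps are even.

For nonempty $S\subseteq Z$, the neighbours of $S$ cut $C$ into arcs. Each arc is a sector, a gap, or an edge of $\bigcup_{z\in S}\Delta(z)$. Hence this union has odd cardinality. By inclusion and exclusion,
$$\Big|\bigcap_{z\in Z}\Delta(z)\Big|\equiv 2^{|Z|}-1\equiv1. \qquad\square$$

**Lemma 2.4.** *There are at most $33tr$ major nodes.*

**Proof.** Call a major node *narrow* if two arcs of size at most 5 cover its neighbours in $C$, and *wide* otherwise. By (P6) it suffices to show that a stable set contains at most $t$ wide nodes and at most $32t$ narrow ones.

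*Wide nodes.* Let $z,z'$ be wide and nonadjacent. By Lemma 2.3 it suffices to show that they are regular. Two anticomplete gaps form a hole with $z$ and $z'$. This hole is even by (P1), because one of the two arcs between the gaps has size more than 5. So anticomplete gaps have the same parity. Also an odd gap and an even gap cannot share a node, since their union would be an odd sector.

Suppose now that $Q$ is an odd gap and $Q'$ is an even gap. They are disjoint and joined by an edge. Number $C$ so that $Q=[1,k]$ and $Q'=[-h,0]$, and assume by symmetry that node $1$ is adjacent to $z$. Node $0$ is also adjacent to $z$, since otherwise $[0,1]$ is an odd gap meeting $Q'$.

Within $[-h-1,k+1]$, the neighbours of $z'$ are among $-h-1,-h,k,k+1$. Those of $z$ are among $-h-1,0,1,k+1$. Moreover $z$ is adjacent to $-h-1$ only if $h=0$, since otherwise $[-h-1,0]$ is an odd sector. As $z$ and $z'$ are wide, both have neighbours in the rest of $C$. That path contains a gap anticomplete to both $Q$ and $Q'$, a contradiction.

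*Narrow nodes.* Choose the two covering arcs of a narrow node $z$ to be minimal. They are at distance more than 40, and the two sectors between them are even. So one of them, $O(z)$, has odd length and the other, $E(z)$, has even length.

Let $Z$ be a stable set of narrow nodes. Regard $C$ as a circle, divide it into half-open intervals of size between 15 and 30, and colour these red or blue independently at random. Keep $z$ if the intervals within distance 5 of $O(z)$ are red and those meeting $E(z)$ are blue. This prescribes the colours of at most four distinct intervals, so some colouring keeps at least $|Z|/16$ nodes. Keep at least half of these, so that the arcs $E(z)$ are all single nodes or none is. By Lemma 2.3 it suffices to show that any two remaining nodes $z,z'$ are regular.

Denote their arcs by $O,E,O',E'$. Each of $O,O'$ is far from each of $E,E'$. If $E$ and $E'$ lay in different components of $C-(O\cup O')$, then (P4) would fail for $\{z\}$ and $\{z'\}$. So there are disjoint minimal arcs $J_O\supseteq O\cup O'$ and $J_E\supseteq E\cup E'$. They are joined by two *connecting arcs* of size at least 5.

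Each of $J_O,J_E$ contains a gap. A gap from each forms a hole with $z,z'$, which is even by (P1). Thus all gaps inside $J_O$ or $J_E$ have the same parity.

Any other gap is a connecting arc $Q$. Let $e$ be its end in $J_E$, adjacent to $z$ say, and number $J_E$ upwards from $e$. Take the gap $S$ in $J_E$ given by (P5). If $S$ begins at $e$, then $Q\cup S$ is a sector of $z'$. Otherwise $Q,S,z,z'$ form a hole that misses the interior of the other connecting arc. In both cases $|Q|\equiv|S|$, as required. $\square$

**Lemma 2.5.** *Let $F,F'$ be bridges with $y(F\cup F')\le3$. Let $z,z'$ be their odd ends, with windows $O,O'$, and let $g,g'$ be their even ends, with windows $E,E'$. Suppose that each of $O,O'$ is far from each of $E,E'$, and that one of the following holds:*

(i) *$E,E'$ are far, and $z,z'$ are distinct and nonadjacent;*

(ii) *$O,O'$ are far, $g,g'$ are distinct and nonadjacent, and both or neither of $E,E'$ are single nodes.*

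*Then $z,z'$ are nonadjacent and regular.*

**Proof.** By (P3), no bridge joins two even nodes or two odd nodes. Hence $F-z$ and $F'-z'$ are anticomplete under (i), while $F-g$ and $F'-g'$ are anticomplete under (ii). In both cases $z,z'$ are distinct and nonadjacent.

In each case below we choose a minimal arc $J$ containing $O\cup O'$. We number nodes upwards along $J$ and beyond, and write $O=[a,b]$ and $O'=[a',b']$. Note that $b+b'\equiv a+a'$.

A *link* is an induced path from $z$ to $z'$ in $F\cup F'\cup C$ whose interior is anticomplete to $J$, and which together with $J$ misses the interior of an arc of size at least 5. By (P1), every gap of $z,z'$ inside $J$ has the parity of any link. The only other possible gap is the arc complementary to $J$. It is a gap only if neither of $O,O'$ contains the other, and then its length is congruent to $a+a'$. So it suffices to find a link of parity $a+a'$, which we call *good*. If one of $O,O'$ contains the other, any link suffices.

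*Case 1: $F$ and $F'$ are anticomplete.* As in Lemma 2.4, property (P4) gives disjoint minimal arcs $J=J_O$ and $J_E$. Let $e,e'$ be the first nodes of $E,E'$, and assume by symmetry that $e\le e'$. By (P3), $|F|\equiv e-b$ and $|F'|\equiv e'-b'$.

We claim that $g,g'$ have a gap $S$ in $J_E$ with $|S|\equiv e+e'$. Under (i), take the arc from the last node of $E$ to $e'$. Under (ii), the claim is clear if some gap begins at $e$. Otherwise $e<e'$, and (P5) gives a gap $S$ beginning at $e+2$ or later. Then $[b',e]$, $g$, $S$ and $F'$ form a hole of length $(e-b')+|S|+|F'|+4$. This is even by (P1), which proves the claim.

The path formed by $F,S,F'$ is now a link of parity $b+b'$, and so it is good.

*Case 2: (ii) holds and $F,F'$ are not anticomplete.* We may assume that $g$ has a neighbour in $F'-g'$. Then there is a bridge $F''$ from $z'$ to $g$ with interior in $F'-g'$. Choose $J$ to avoid $E$. The path $F\cup F''$ is a link, and it is good by (P3).

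*Case 3: (i) holds and $F,F'$ are not anticomplete.* Put $L=F-z$ and $L'=F'-z'$. We may assume that both $z$ and $z'$ have neighbours on $L'$. Choose $J$ to avoid $E'$.

Write $L'=x_0x_1\cdots$ with $x_0=g'$, and let $x_i$ and $x_{i'}$ be the first neighbours of $z$ and $z'$ on it. Applying (P3) to the resulting bridges from $g'$ gives $i+i'\equiv a+a'$. Let $S$ be the first gap of $z,z'$ on $L'$. The path formed by $z,S,z'$ is a link, and we may assume that it is not good. Thus
$$|S|\equiv a+a'+1. \tag{2.1}$$
Hence $S$ does not begin at $x_{\min(i,i')}$, and so it does not contain $x_0$. All nodes of $S$ are therefore unattached. By (P3), $O$ and $O'$ are not far, so $J$ is far from $E$ as well as from $E'$.

We may assume that neither of $O,O'$ contains the other. What follows is symmetric in $z$ and $z'$, so let $a<a'$ and $b<b'$. Let $x$ be the first node of $L$, starting from $g$, that is adjacent to $z$ or $z'$. If $x$ is adjacent to both, then (P3) gives $a\equiv a'$, and $zxz'$ is a good link.

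Suppose $x$ is adjacent to $z$ only. The bridge from $g$ through $x$ to $z$ forms an even hole with the arc from $b$ upwards to $E$. In this hole replace the path $z,b,\dots,b'$ by the path $z,S,z',b'$. The result is a hole, because $S$ is anticomplete to $L$ and to $C$. Its length has changed by $|S|+2-(b'-b)$, which is odd by (2.1). It misses the interior of the other arc between $J$ and $E$, contrary to (P1). If $x$ is adjacent to $z'$ only, the same argument applies with the direction of $C$ reversed. $\square$

Put $\Lambda=105$. The *zone* of a node $v\in C$ is the part of $C$ within distance $11\Lambda$ of $v$ along $C$.

**Lemma 2.6.** *Let $Q$ be an induced path of size at most 1 without major nodes. Suppose it joins two nodes $v,v'\in C$ whose distance along $C$ is at least $30\Lambda$. Then $Q$ contains a bridge with one window in the zone of $v$.*

**Proof.** For this proof regard each node of $C$ as attached, its window consisting of itself and its two neighbours. List the attached nodes of $Q$ in order from $v$. If two consecutive ones have far windows, then neither lies on $C$, and the subpath between them is a bridge. Otherwise their windows lie together in an arc of size at most $\Lambda$.

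Suppose the lemma fails. Then some initial part of $Q$ has no consecutive far windows and reaches a window containing a point at distance at least $10\Lambda$ from $v$. Stop at the first such window. Use signed distance from $v$ along $C$ as a coordinate, with this window on the positive side.

In this part of $Q$, take a minimal subpath $Q_1$ whose windows include a point at most $2\Lambda$ and a point at least $4\Lambda$. Its ends are attached, and by minimality all its windows lie in $[\Lambda,5\Lambda]$. Define $Q_2$ in the same way from $8\Lambda$ and $10\Lambda$, so that its windows lie in $[7\Lambda,11\Lambda]$.

Neither subpath contains an end of the other. Their ends are not consecutive on $Q$, since their windows are at distance at least $2\Lambda$. As $Q$ is induced, $Q_1$ and $Q_2$ are anticomplete, contrary to (P4). $\square$

**Theorem 2.7.** *Assume* (A1) *and* (A2), *and let $\ell\ge4000(s+p)$ for an integer $s\geq 2$. Then there are a set $M$ of at most $p$ nodes outside $C$ and $s$ nodes of $C$ whose pairwise distances in $G-M$ exceed 1.*

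**Proof.** Mark $s+p$ nodes of $C$ at pairwise distance at least $30\Lambda$ along $C$. Initially let $M$ be the set of major nodes.

Suppose two marked nodes $v,v'$ are at distance at most 1 in $G-M$. They are then joined by an induced path of size at most 1. Lemma 2.6 gives a bridge in $G-M$ with one end, its *tail*, having its window in the zone of $v$. Call the other end its *head*. Record the bridge, unmark $v$, add the head to $M$, and repeat. By Lemma 2.4 it suffices to show that at most $9tr$ bridges are recorded.

Suppose more are recorded. Their heads are distinct, and their tails belong to different zones. The window of a head is far from all zones but at most one. A digraph with out-degrees at most 1 is 3-colourable. So we can choose more than $3tr\ge(t+2)r$ of the bridges such that every head window is far from every tail window. Their tail windows are pairwise far, and any two of them satisfy $y(F\cup F')\le3$.

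If more than $tr$ of their heads are odd, then (P6) gives $t+1$ pairwise nonadjacent odd heads. These are pairwise regular by Lemma 2.5(i), contrary to Lemma 2.3.

Otherwise more than $2r$ heads are even, and (P6) gives three pairwise nonadjacent even heads. Two of the corresponding bridges satisfy Lemma 2.5(ii). Their tails are then regular, and by Lemma 2.3 they have a common neighbour in $C$. This is impossible, since their windows are far. $\square$

## 3. Nearly perfect zero–one matrices

**Definition 3.1** [17]. A set of $k\ge3$ columns of $A$ is *forbidden* if, for some $\beta\ge2$, the $m\times k$ submatrix on these columns has the following property $\pi_{\beta,k}$. It contains a nonsingular $k\times k$ submatrix with all row and column sums equal to $\beta$, and each other row either repeats one of these $k$ rows or has sum less than $\beta$.

**Theorem 3.2** [17, Theorem 3.16]. *A zero–one matrix is perfect if and only if it has no forbidden set of columns.*

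Let $\mathcal F$ be the family of forbidden sets of $A$. For $w\ge0$, Theorem 3.2 shows that $\tau_w$ is the least weight of a set of columns meeting every member of $\mathcal F$. By linear programming duality,

$$
\begin{aligned}
\nu_w^*&=\max\Big\{\sum_{S\in\mathcal F}\lambda_S:\ \lambda\ge0,\ \sum_{S\ni j}\lambda_S\le w_j\text{ for all }j\Big\}\\
&=\min\{wy:\ y\ge0,\ y(S)\ge1\text{ for all }S\in\mathcal F\}.
\end{aligned}\tag{3.1}
$$

We shall round an optimal $y$. The first lemma is the random partition of Călinescu, Karloff and Rabani [2], in a form for nodes like those of [13, 16].

**Lemma 3.3.** *Let $H$ be a graph with at most $n$ nodes, sizes $y$ and weights $w$, and let $\delta>0$. There is a node set $X$ with $w(X)=O(\delta^{-1}\log n)\,wy$ such that any two nodes in one component of $H-X$ are at distance at most $\delta$ in $H$.*

**Proof.** Let $d$ denote distance in $H$. Choose $R$ uniformly in $(0,\delta/2)$, and order the nodes at random. Assign each node $v$ to the first node $u$ with $d(u,v)-y_v/2\le R$. Put $v$ in $X$ if also $R\le d(u,v)+y_v/2$.

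Suppose $v\notin X$ is assigned to $u$, and $v'$ is adjacent to $v$. Then $d(u,v')-y_{v'}/2\le d(u,v)+y_v/2<R$, so $v'$ is assigned to $u$ or to an earlier node. By symmetry, adjacent nodes outside $X$ have the same assignment. This proves the bound on distances.

Let $u$ be the $j$th nearest node to $v$. For $u$ to put $v$ in $X$, the number $R$ must lie in an interval of width $y_v$, and $u$ must precede the $j-1$ nearer nodes. Hence $\Pr(v\in X)\le(2y_v/\delta)\sum_{j\le n}1/j$. $\square$

In Theorem 2.7 each hole has its own set $M$, and thus its own metric. The next lemma shows that $O(\log n)$ metrics suffice for all the holes at once.

**Lemma 3.4.** *Let $G$ have at most $n$ nodes, weights $w$, and sizes $y_v\le D/(50\log 2n)$, where $D>0$. Let $p\ge1$ be an integer and $s=p(p+32)$. Let $\mathcal C$ be a family of holes. Suppose that each $C\in\mathcal C$ has a set $M_C$ of at most $p$ nodes outside $C$, and $s$ marked nodes on $C$ whose pairwise distances in $G-M_C$ exceed $D$. Then some set $X$ with $w(X)=O(D^{-1}\log^3n)\,wy$ meets every member of $\mathcal C$.*

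**Proof.** Put $\rho=D/(3\log2n)$, so that every edge has size at most $\rho/10$. Let $d_C$ denote distance in $G-M_C$. For a marked node $v$ of $C$, let $B_C(v)$ and $B^+_C(v)$ be the closed $d_C$-balls about $v$ of radii $\rho$ and $D/3$. For fixed $C$, the balls $B_C^+(v)$ are pairwise disjoint. Define
$$\psi_C(v)=\sum_{u\notin M_C}2^{-d_C(v,u)/\rho}.$$
Then $1\le\psi_C(v)\le n$. The nodes outside $B_C^+(v)$ contribute at most $1/2$, so those inside contribute at least $\psi_C(v)/2$.

Say that $z\in M_C$ *touches* $v$ if it has a neighbour in $B_C(v)$. While some $z\in M_C$ touches at least one but fewer than $p+32$ marked nodes, unmark those nodes. At most $p(p+31)<s$ nodes are unmarked in this way. Among the remaining marked nodes choose $v_C$ with $\psi_C(v_C)$ least. Define the *class* of $C$ to be $\lfloor\log\psi_C(v_C)\rfloor$, and let $U_k$ be the union of the balls $B_C(v_C)$ over the holes $C$ of class $k$.

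We claim that *if $C$ has class $k$, then no node of $M_C$ that touches $v_C$ lies in $U_k$.* Suppose that such a node $z$ lies in $B_{C'}(v_{C'})$, where $C'$ has class $k$. The node $z$ touches at least $p+32$ of the remaining marked nodes $v$ of $C$. For at least 32 of these, $B_C^+(v)$ is disjoint from $M_{C'}$. For each such $v$ and each $u\in B_C^+(v)$, passing through $z$ and $v$ gives
$$d_{C'}(v_{C'},u)\le3\rho+d_C(v,u).$$
Summing over these disjoint balls, we obtain
$$\psi_{C'}(v_{C'})\ge32\cdot2^{-3}\cdot\tfrac12\psi_C(v_C)=2\psi_C(v_C).$$
This is impossible for two holes of the same class, and the claim follows.

Apply Lemma 3.3 to each graph $G[U_k]$ with $\delta=\rho/2$, and let $X$ be the union of the resulting sets. There are at most $1+\log n$ classes, so $w(X)$ has the stated bound.

Suppose that a hole $C$ of class $k$ avoids $X$. Follow $C$ from $v_C$ to the first node $u$ with $d_C(v_C,u)>\rho/2$. Such a node exists because $C$ had other marked nodes. The part traversed lies in $B_C(v_C)\subseteq U_k$. Hence $G[U_k]$ contains a path from $v_C$ to $u$ of size at most $\rho/2$. This path must meet $M_C$. Its first node in $M_C$ touches $v_C$ and lies in $U_k$, contrary to the claim. $\square$

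We can now prove the main result.

**Theorem 3.5.** *There is an absolute constant $\kappa$ with the following property. Let $A$ be a zero–one matrix with $n\ge2$ columns, none of them zero, with row sums at most $r$ and with $t(A)\le t$. Then for every $w\ge0$,*
$$\nu_w^*\ \le\ \tau_w\ \le\ \kappa\,t^4r^4\log^3n\cdot\nu_w^*.$$

**Proof.** The first inequality follows from (3.1). For the second, let $y$ attain the minimum in (3.1), and put
$$p=42tr,\qquad s=p(p+32),\qquad \ell=4000(s+p),\qquad \Theta=50\,\ell\log2n.$$
Delete the columns with $y_j>1/\Theta$. Their weight is at most $\Theta\,wy$. Let $G_0$ be the intersection graph of the remaining columns.

A set of fewer than $\Theta$ remaining columns has $y$-sum less than 1, so it contains no forbidden set. By Theorem 3.2 its submatrix is perfect. Theorem 2.1 now shows that $G_0$ has no clique of $r+1$ nodes, that each of its cliques lies in a row, and that its induced subgraphs with fewer than $\Theta$ nodes are perfect.

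In particular every triangle of $G_0$ lies in a row, so the common neighbours of two adjacent nodes lie over them. Hence $G_0$ and its induced subgraphs satisfy (A2). An odd antihole in $G_0$ would have at most $2r+1<\Theta$ nodes, so there is none. The columns of an odd hole contain a forbidden set, so every odd hole has size at least 1.

Put $\ell_i=(1+1/\ell)^i$ and $D_i=\ell_i/\ell$, so that $\ell_{i+1}=\ell_i+D_i$. Suppose that $G_i$ is an induced subgraph of $G_0$ in which every odd hole has size at least $\ell_i$. Since $D_i\ge1/\ell$, its nodes satisfy
$$y_v\le \frac{D_i}{50\log2n}\le \frac{D_i}{100}.$$
After all sizes are divided by $D_i$, Theorem 2.7 therefore applies to each odd hole of $G_i$ whose original size is at most $\ell_{i+1}$. By Lemma 3.4, all these holes are met by a set $X_i$ of weight $O(D_i^{-1}\log^3n)\,wy$. Put $G_{i+1}=G_i-X_i$.

After finitely many steps no odd hole remains. By Theorems 2.2 and 2.1, the remaining columns form a perfect matrix. Since $\sum_{i\ge0}D_i^{-1}=\ell(\ell+1)$ and $\ell=O(t^2r^2)$, the total weight deleted is $O(t^4r^4\log^3n)\,wy$. $\square$

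**Corollary 3.6.** *Let $A$ be as in Theorem 3.5, and suppose that every forbidden set has more than $K>0$ columns. Put $\delta=\kappa t^4r^4\log^3n/K$. For every $w\ge0$, deleting columns that carry at most a fraction $\delta$ of the total weight makes $A$ perfect. If $\delta<1$, then $(1-\delta)P\subseteq P_I$.*

**Proof.** The vector $y=\mathbf 1/K$ is feasible in (3.1), which gives the first assertion. Given $x\in P$ and $c\ge0$, apply it with $w_j=c_jx_j$. Setting the deleted coordinates of $x$ to zero gives a point of $P_I$ of value at least $(1-\delta)cx$. Since $P_I$ is down-monotone in the nonnegative orthant and $c\ge0$ was arbitrary, $(1-\delta)x\in P_I$. $\square$

For the last assertion, the bound on the row sums can be removed by random sampling.

**Theorem 3.7.** *There is an absolute constant $\kappa'$ with the following property. Let $A$ be an $m\times n$ zero–one matrix with $n\ge2$, no zero column and $t(A)\le t$, and let $0<\varepsilon<1$. If $A$ has no forbidden set of at most*
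$$K=\kappa'\,t^4\varepsilon^{-9}\log^7(mn/\varepsilon)$$
*columns, then $(1-\varepsilon)P\subseteq P_I$.*

**Proof.** Fix $c\ge0$ with $c\ne0$, and let $x$ maximize $cx$ over $P$. The unit vectors lie in $P$, so $c_j\le cx$ for all $j$. Put $\eta=\varepsilon/3$ and $q=\lceil3\eta^{-2}\ln(mn/\eta)\rceil$. Round each $qx_j$ independently up or down to an integer $Z_j$ of expectation $qx_j$.

Each entry of $AZ$ is a sum of independent zero–one variables, some of them constant, with expectation at most $q$. By the Chernoff bound, the inequality $AZ\le(1+\eta)q\mathbf 1$ fails with probability at most $m\exp(-\eta^2q/3)\le\eta/n$. We always have $cZ\le qn\,cx$, and the expectation of $cZ$ is $q\,cx$. Hence some outcome satisfies both
$$AZ\le(1+\eta)q\mathbf 1\qquad\text{and}\qquad cZ\ge(1-\eta)q\,cx.$$

The submatrix on the support of $Z$ has row sums at most $2q$. Its parameter $t$ is no larger than that of $A$, and its forbidden sets are forbidden in $A$. If it has only one column, it is perfect. Otherwise Corollary 3.6 applies to it with $\delta\le\eta$, provided that $\kappa'$ is large enough. Applied to the point $Z/((1+\eta)q)$, this gives a point of $P_I$ of value at least
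$$\frac{(1-\eta)^2}{1+\eta}\,cx\ \ge\ (1-\varepsilon)\,cx .$$
As $c$ was arbitrary, the theorem follows. $\square$

**Remark 3.8.** In graphical terms, let $G$ have $n\ge2$ nodes, clique number at most $r$ and no induced $K_{1,1,t+1}$, where $t\ge1$. Theorem 3.5 applied to its clique matrix shows that the least weight of a node set meeting all odd holes and odd antiholes is within a factor $O(t^4r^4\log^3n)$ of their fractional packing number.

**Remark 3.9.** If $A$ has no forbidden set, Theorem 3.7 applies for every $\varepsilon$ and returns $P=P_I$. We do not obtain a new proof of Theorem 3.2, since it is used above, as is Theorem 2.2. The parameter $t$ enters only through the last assertion of Lemma 2.3. We have not been able to remove it, and we do not know whether it is needed.

**Example 3.10.** A logarithmic factor is necessary even when $r=2$ and $t=1$. There is a constant $a\ge1$ such that for every large $h$ some graph $H$ on $h$ nodes has at most $ah$ edges, girth greater than $(\log h)/a$, and stability number at most $h/4$. One obtains it by Erdős's method [8], deleting an edge from each short cycle of a random graph of large constant average degree. We may discard isolated nodes, which changes only the constants.

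For $1\le k\le h$, replace each edge of $H$ by a path of length $2k+1$, and let $A$ be the edge–node incidence matrix of the new graph. Then $n=h+2k|E(H)|$, and every forbidden set has more than $K=(2k+1)(\log h)/a$ columns. The stability number is $\alpha(H)+k|E(H)|\le n/2-h/4$, whereas $\frac12\mathbf 1\in P$. So $(1-\varepsilon)P\subseteq P_I$ requires
$$\varepsilon\ge h/(2n)=\Omega\big((\log n)/K\big).$$
For unit weights we also get $\tau_w\ge h/2$ and $\nu^*_w\le n/K$, so $\tau_w/\nu_w^*=\Omega(\log n)$. Thus, for fixed $t$ and $r$, the bounds in Theorem 3.5 and Corollary 3.6 are best possible up to a factor $O(\log^2n)$.

**Example 3.11.** Let $r\ge2$ and $n=2r$, and let the rows of $A$ be all zero–one vectors with exactly $r$ ones. No two columns are orthogonal, so $t=1$. A column submatrix is perfect exactly when it has at most $r$ columns. For unit weights, therefore, $\tau_w=r$ and $\nu_w^*<2$. So the factor in Theorem 3.5 must grow with $r$.

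Moreover, every forbidden set has more than $n/2$ columns. Yet the point $\mathbf 1/r\in P$ has coordinate sum 2, while every point of $P_I$ has coordinate sum at most 1. So $\log(mn/\varepsilon)$ cannot be replaced by $\log(n/\varepsilon)$ in Theorem 3.7.
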